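# Sampled-Data Observers for Unknown Autonomous Lipschitz Systems: A Nyquist Theorem for Almost Every Period

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far practical convergence of sampled-data observers can be improved when the Lipschitz nonlinearity is unknown. The plants are autonomous chains of integrators with bounded trajectories and finite-energy disturbances. The observer knows only a frequency $\Omega$ computed from the Lipschitz bound. We construct one observer whose mean-square error tends to zero, on every such trajectory, for almost every fixed sampling period $T<\pi/\Omega$. The exceptional periods depend on the trajectory. No band limitation, excitation condition or genericity of the plant is assumed.

Three lower bounds accompany this result. The limit $\pi/\Omega$ is sharp in every state dimension above one. The exceptional periods cannot be removed: for noise-free single-output plants of order at least two, we compute the exact worst-case residual error at each period below the limit. Finally, an eight-dimensional example shows that mean-square convergence cannot in general be replaced by pointwise convergence. The observer shows what the samples permit and is not claimed to be computationally efficient.

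## 1 Introduction

Observers for nonlinear sampled-data systems often come with a practical convergence guarantee: the error settles in a ball that shrinks with the sampling period $T$. Two things keep this ball from being a point. The exact discrete-time model has to be approximated, and the continuous-time model is itself uncertain.

Abbaszadeh and Marquez [1] treat both issues for Lipschitz systems. Using the framework of [2], they design an observer on the Euler model by linear matrix inequalities (LMIs) and obtain practical convergence on bounded trajectories. They then maximize the admissible Lipschitz constant $\gamma_c$ to make room for nonlinear uncertainty. Their LMI optimization allows only $T\gamma_c<1/4$, and their error equation requires the observer to evaluate the perturbed nonlinearity.

Here we withhold the nonlinearity from the observer and keep $T$ fixed. For autonomous plants in chain-of-integrators form, we show that the residual mean-square error is due entirely to resonance between the plant and the sampler. Below a sharp Nyquist limit, each bounded trajectory is resonant only for a null set of periods, and a single observer is asymptotically exact in mean square at all the others.

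Several lines of work come close to this question. With a known model, sampled-data observers can converge exactly [3]. With an unknown model, Bin and Marconi [4] estimate the state of the same class of plants from a continuously measured output, with an error bounded in terms of the prediction error of an identifier. Sample-based differentiators need no model, but have a positive worst-case error at each period [5]. Schötz and Siebel [6] show that a perturbation in resonance with a fixed step leaves a nonvanishing error in nonparametric estimation of a vector field.

The closest positive results are the sampling theorems of Zeng et al. [7], [8]. They require a Koopman-invariant space of observables on which the generator is bounded. In [7] the full-state sampled map is also given, and the case of an unbounded generator is left for future work. Our sampling theorem uses only a Lipschitz bound and output samples, and it allows unbounded generators. It recovers the vector field on the support of an invariant measure and yields a causal observer that needs only one noisy trajectory. In the opposite direction, we sharpen the resonance obstruction to an exact minimax value for state estimation.

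Section 2 sets up the problem. Section 3 proves the sampling theorem, and Section 4 constructs the observer. Section 5 contains the three lower bounds and an example.

## 2 Estimation Framework

Let $x=(x_1,\dots,x_r)$ with $x_j\in\mathbb R^p$, and put $n=rp$. The plant is

$$\dot x=Ax+Bf(x)+w,\qquad y_k=Cx(kT)+v_k,\tag{1}$$

where $Ax+Bf(x)=(x_2,\dots,x_r,f(x))$ and $Cx=x_1$. The disturbances satisfy $w\in L^2[0,\infty)$ and $v\in\ell^2$. The case $r=1$ is an arbitrary Lipschitz vector field whose full state is sampled.

We write $f\in\mathcal F_\Omega$ if there are weights $\gamma_j\ge0$, which may depend on $f$, such that for all $z,z'$

$$|f(z)-f(z')|^2\le\sum_{j=1}^r\gamma_j^2|z_j-z_j'|^2,\qquad \sum_{j=1}^r\gamma_j^2\Omega^{2(j-1)}\le\Omega^{2r}.\tag{2}$$

A function with Euclidean Lipschitz constant $\gamma_c$ belongs to $\mathcal F_\Omega$ for $\Omega=\sqrt{1+\gamma_c^2}$. If $r=1$, one can take $\Omega=\gamma_c$. The class $\mathcal F_\Omega$ is uniformly Lipschitz and closed under locally uniform limits. By Kirszbraun's extension theorem, it suffices that (2) hold on a region containing the trajectory. The flow of (1) with $w=0$ is denoted by $\varphi^f_t$, or simply $\varphi_t$.

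An *observer* is a Borel rule that computes $\hat x(t)$ from $t$, $T$ and the samples $y_k$ with $kT\le t$. It may depend on $r,p,\Omega$, but not on $f$.

A *motion* is a pair $(f,x)$, where $f\in\mathcal F_\Omega$ and $x$ is a bounded solution of (1) on $[0,\infty)$ for some $w\in L^2$. Such an $x$ is uniformly continuous, and Gronwall's inequality gives, for every $a>0$,

$$\sup_{|s|\le a}|x(t+s)-\varphi_s x(t)|\to0\qquad(t\to\infty).\tag{3}$$

The *limit measures* of $x$ are the weak limit points of $\tau^{-1}\int_0^\tau\delta_{x(t)}\,dt$ as $\tau\to\infty$. By (3), they are $\varphi$-invariant. The *statistical limit set* $M$ is the closure of the union of their supports. It is a nonempty compact invariant subset of the usual limit set $\Lambda$ of $x$, and

$$\frac1\tau\int_0^\tau\operatorname{dist}(x(t),M)\,dt\to0.\tag{4}$$

***Remark 1: Structure of the Uncertainty.*** Some restriction on where the uncertainty enters is necessary. Let $r\ge2$ and let $f$ be linear. Adding a constant to $x_r$ leaves the output unchanged and changes the differential equation only by a constant vector. Hence no observer converges under unknown uncertainty in all channels, even if that uncertainty has Lipschitz constant zero.

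## 3 Identifiability of Lipschitz Systems From Periodic Samples

The first lemma explains why $\Omega$ acts as a bandwidth.

***Lemma 1.*** *Let $Z$ be a normal operator on a Hilbert space and let $W\in\operatorname{dom}Z^r$. Suppose that $\|Z^rW\|^2\le\sum_j\gamma_j^2\|Z^{j-1}W\|^2$, with weights as in (2). Then $\|ZW\|\le\Omega\|W\|$.*

**Proof:** Normalize $\|W\|=1$ and put $\rho=\|Z^rW\|^{1/r}$. Hölder's inequality for the spectral measure gives $\|Z^jW\|\le\rho^j$ for $j\le r$. If $\rho>\Omega$, then

$$1\le\sum_j\gamma_j^2\rho^{2(j-1-r)}\le(\Omega/\rho)^2<1,$$

which is impossible. Thus $\|ZW\|\le\rho\le\Omega$. $\triangle$

Next we show that a known plant is uniformly observable from finitely many past samples. The use of Wirtinger's inequality is in the tradition of Yorke's bound on periods of Lipschitz systems [9].

***Lemma 2.*** *If $0<T<\pi/\Omega$, there is an integer $N\ge1$ such that, for all $f\in\mathcal F_\Omega$ and all $z,z'$,*

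$$|z-z'|\le N\sum_{k=0}^N|C\varphi^f_{-kT}z-C\varphi^f_{-kT}z'|.\tag{5}$$

**Proof:** Suppose that (5) fails for every $N$. Normalize the corresponding differences of solutions to have length one at time zero. They satisfy $|\dot e|\le\kappa|e|$ with a common constant $\kappa$. Pass to a subsequence along which these differences and their weights converge. The limit $e=(g,\dot g,\dots,g^{(r-1)})$ satisfies

$$|g^{(r)}|^2\le\sum_j\gamma_j^2|g^{(j-1)}|^2\quad\text{a.e. on }\mathbb R.\tag{6}$$

Moreover, $g(-kT)=0$ for all $k\ge0$, and $\ell=\log|e|$ is $\kappa$-Lipschitz.

Let $t_R$ maximize $\ell(t)-(t+R^2)^2/(2R)$, and put $\sigma_R=(t_R+R^2)/R$. Then

$$\ell(t_R+s)-\ell(t_R)\le\sigma_Rs+\frac{s^2}{2R}.$$

Letting $s\to0$ gives $|\sigma_R|\le\kappa$, so $t_R\to-\infty$ as $R\to\infty$. Replace $e$ by a subsequential limit of $e(t_R+\cdot)/|e(t_R)|$. Now (6) still holds, $|e(0)|=1$, and $|e(s)|\le\exp(\sigma s)$ for some real $\sigma$. The function $g$ vanishes on a whole translate of $T\mathbb Z$.

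Put $\rho(s)=\exp(-\sigma s)/\cosh(\varepsilon s)$ and $u=\rho g\neq0$. The operator $Z=d/ds+\sigma$ is normal on $L^2(\mathbb R;\mathbb C^p)$. We have $\rho e\in L^2$, and the Leibniz rule gives

$$Z^ju=\rho g^{(j)}+O(\varepsilon)\rho|e|,\qquad 0\le j\le r.$$

For small $\varepsilon$ it follows that $\|\rho e\|^2\le2\sum_{j=1}^r\|Z^{j-1}u\|^2$. Together with (6), this yields

$$\|Z^ru\|^2\le\sum_j\big(\gamma_j^2+O(\varepsilon)\big)\|Z^{j-1}u\|^2.$$

Fix $\Omega'\in(\Omega,\pi/T)$. For small $\varepsilon$, Lemma 1 applies with $\Omega'$ and gives $\|Zu\|\le\Omega'\|u\|$. But Wirtinger's inequality on each lattice interval gives $\|Zu\|\ge\|\dot u\|\ge(\pi/T)\|u\|$. This is a contradiction. $\triangle$

We now compare two different plants.

***Theorem 1.*** *Let $f\in\mathcal F_\Omega$, and let $\mu$ be a $\varphi^f$-invariant probability measure with compact support $S$. There is a countable set $\mathcal T(f,\mu)$ such that the following holds for every $T\in(0,\pi/\Omega)\setminus\mathcal T(f,\mu)$.*

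*Let $f'\in\mathcal F_\Omega$, and let $\mu'$ be a compactly supported $\varphi^{f'}$-invariant probability measure. Suppose that the sample sequences*

$$(C\varphi^f_{kT}z)_{k\in\mathbb Z},\ \ z\sim\mu,\qquad\text{and}\qquad(C\varphi^{f'}_{kT}z)_{k\in\mathbb Z},\ \ z\sim\mu',$$

*have the same law. Then $\mu'=\mu$, and $f'=f$ on $S$.*

**Proof:** Write $\varphi'=\varphi^{f'}$ and $S'=\operatorname{supp}\mu'$. Call a flow on $S$ *admissible* if it preserves $\mu$ and is jointly Lipschitz on $[-1,1]\times S$. An admissible flow acts by composition as a strongly continuous unitary group on the complex space $L^2(\mu)$. Operators act componentwise on vector functions.

*Step 1. A second flow with the same time-$T$ map.* By Lemma 2, the two maps from states to sample sequences are homeomorphisms from $S$ and $S'$ onto the support of the common law. Matching the sequences gives a homeomorphism $H:S\to S'$ with

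$$H_*\mu=\mu',\qquad CH=C,\qquad H\varphi_T=\varphi'_TH.$$

Applying (5) to $f'$ and to $f$ shows that $H$ and $H^{-1}$ are Lipschitz. Thus $\psi_s=H^{-1}\varphi'_sH$ is admissible, and $\psi_T=\varphi_T$. Let $U_t,V_s$ be the unitary groups of $\varphi,\psi$, and let $P,D$ be their generators.

*Step 2. A gradient common to all admissible flows.* Let $\tilde D$ be the generator of any admissible flow, and let $\iota(z)=z$. A Lipschitz function $h$ on $S$ has uniformly bounded difference quotients along this flow. Hence $h\in\operatorname{dom}\tilde D$ and $\tilde Dh\in L^\infty(\mu)$. If $h\in C^1(\mathbb R^n)$, Taylor's formula gives $\tilde Dh=\nabla h\cdot\tilde D\iota$.

Given a Lipschitz $h$, extend it to $\mathbb R^n$ and mollify. This gives smooth functions $h_k\to h$ uniformly, with uniformly bounded gradients. Choose a weak-$*$ limit $G_h$ of a subsequence of $\nabla h_k$ in $L^\infty(\mu)$. The graph of $\tilde D$ is weakly closed, so

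$$\tilde Dh=G_h\,\tilde D\iota.\tag{7}$$

The choice of $G_h$ depends only on $h$ and $\mu$. Therefore the same $G_h$ serves for every admissible flow. Let $G_t$ be the matrix function obtained in this way for $h=\varphi_t$.

*Step 3. There are only countably many resonances.* Call $\beta\in\mathbb R$ *resonant* if some nonzero $E_\beta\in L^\infty(\mu;\mathbb C^n)$ satisfies

$$G_tE_\beta=e^{i\beta t}U_tE_\beta\qquad\text{for all }t\in\mathbb Q.\tag{8}$$

Suppose that uncountably many $\beta$ are resonant, and normalize $\|E_\beta\|_2=1$. For some $c$, uncountably many of them have $\|E_\beta\|_\infty\le c$. Since $L^2(\mu)$ is separable, we can choose among these a number $\beta$ and a sequence $\beta_k\ne\beta$ such that $E_{\beta_k}\to E_\beta$ in $L^2$ and almost everywhere.

For $\xi\in\mathbb C^n$ put $|\xi|_z=\sup_{t\in\mathbb Q}|G_t(z)\xi|$. On the subspace where it is finite, this is a seminorm, and it is continuous because the dimension is finite. By (8), for almost every $z$ the vectors $E_{\beta_k}(z)$ and $E_\beta(z)$ all have seminorm at most $c$. Thus $|E_{\beta_k}(z)-E_\beta(z)|_z$ is bounded by $2c$ and tends to zero. Dominated convergence, (8) and the unitarity of $U_t$ give

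$$\sup_{t\in\mathbb Q}\|e^{i\beta_kt}E_{\beta_k}-e^{i\beta t}E_\beta\|_2\to0.$$

However, taking $t$ near $\pi/(\beta_k-\beta)$ shows that this supremum is at least $\|E_{\beta_k}+E_\beta\|_2$, which tends to $2$. This contradiction shows that the set

$$\mathcal T(f,\mu)=\{T>0:\ 2\pi m/T\text{ is resonant for some integer }m\ne0\}$$

is countable. It does not depend on $f'$ or $\mu'$.

*Step 4. For $T\notin\mathcal T(f,\mu)$, the two flows commute.* For each $\theta$, the flow $s\mapsto\varphi_\theta\psi_s\varphi_{-\theta}$ is admissible, with generator $D_\theta=U_{-\theta}DU_\theta$. Since $\varphi_T=\psi_T$, this family is $T$-periodic in $\theta$.

The fields $X_\theta=D_\theta\iota$ are uniformly bounded in $L^\infty$. They are also weakly continuous in $\theta$. Indeed, $\langle DU_\theta\iota,h\rangle=-\langle U_\theta\iota,Dh\rangle$ is continuous for $h$ in the dense set $\operatorname{dom}D$, and $U$ is strongly continuous. By (7),

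$$G_tX_\theta=D_\theta U_t\iota=U_tX_{\theta+t}.$$

Consequently, for $\beta=2\pi m/T$, the bounded function $T^{-1}\int_0^Te^{-i\beta\theta}X_\theta\,d\theta$ satisfies (8). It must therefore vanish when $m\ne0$. So $X_\theta$ does not depend on $\theta$.

By (7) again, $D_\theta=D$ on Lipschitz functions. These form a dense subspace that is invariant under both groups, so they are a core for both generators [10, Prop. II.1.7]. The two groups therefore coincide. Since $S=\operatorname{supp}\mu$, we obtain $\varphi_\theta\psi_s=\psi_s\varphi_\theta$ on $S$.

*Step 5. Below the Nyquist limit, commuting flows agree.* The flow $\chi_s=\varphi_{-s}\psi_s$ is $T$-periodic and commutes with $\varphi$ and $\psi$. Fix $\theta$ and put $W(z)=C\chi_\theta z-Cz$. Then

$$U_tW(z)=C\varphi_t(\chi_\theta z)-C\varphi_tz,\qquad V_sW(z)=C\varphi'_s(H\chi_\theta z)-C\varphi'_s(Hz).$$

Differentiating the first identity gives

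$$P^{j-1}W=(\chi_\theta z)_j-z_j\quad(1\le j\le r),\qquad P^rW=f(\chi_\theta z)-f(z).$$

By (2) and Lemma 1, $\|PW\|\le\Omega\|W\|$. The second identity, with $f'$ in place of $f$, gives $\|DW\|\le\Omega\|W\|$.

The function $W$ is orthogonal to all $\chi$-invariant functions. The generator of $\chi$ has spectrum in $(2\pi i/T)\mathbb Z$ and maps $W$ to $(D-P)W$. Hence

$$\frac{2\pi}{T}\|W\|\le\|(D-P)W\|\le2\Omega\|W\|.$$

Since $\Omega T<\pi$, we get $W=0$ on $S$. Evaluating at $\varphi_\theta z$ yields $C\varphi'_\theta Hz=C\varphi_\theta z$ for all $\theta$. The derivatives at $\theta=0$ of orders $0,\dots,r-1$ give $Hz=z$. The derivative of order $r$ gives $f'(z)=f(z)$. $\triangle$

***Remark 2.*** Step 2 is an elementary instance of Weaver's calculus of derivations on Lipschitz functions [11]. It is needed because $\mu$ may be concentrated where $f$ is not differentiable. Step 3 parallels the classical fact that an ergodic flow has an ergodic time-$T$ map for all but countably many $T$ [12]. The action on vector fields is not unitary, so finite dimensionality takes the place of orthogonality.

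## 4 Observer Design Via a Resonance Penalty

Fitting the samples is not enough, because a wrong model can fit them by locking onto the sampler. We therefore penalize such locking.

Fix continuous functions $h_l:\mathbb R^n\to[-1,1]$ whose span is uniformly dense in the continuous functions on every compact set. Sines and cosines with rational frequency vectors will do. For a continuous path $\xi$ on $[0,\infty)$, define

$$R_T(\xi)=\sum_{l,m,j\ge1}2^{-l-m}\left|\frac1{j^2}\int_0^{j^2}h_l(\xi(t))\,e^{2\pi imt/T}dt\right|^2.$$

***Lemma 3.*** *Let $\xi$ be bounded and uniformly continuous. Then $R_T(\xi)<\infty$ for almost every $T>0$. Whenever $R_T(\xi)<\infty$, every continuous $h$ satisfies*

$$\frac1K\sum_{k=0}^{K-1}h(\xi(kT))-\frac1{KT}\int_0^{KT}h(\xi(t))\,dt\to0.\tag{9}$$

**Proof:** Put $\beta=2\pi/T$. By Plancherel's theorem, the integral over $\beta$ of the term with indices $l,m,j$ is at most $2^{-l-m}\,2\pi/(mj^2)$. These bounds are summable, which proves the first claim.

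If $R_T(\xi)<\infty$, the terms tend to zero as $j\to\infty$. Since $(j+1)^2/j^2\to1$, we get $\tau^{-1}\int_0^\tau h_l(\xi)e^{2\pi imt/T}dt\to0$ for all $l$ and all $m\ne0$. Uniform approximation then gives

$$\frac1\tau\int_0^\tau h(\xi(t))\,(q(t)-1)\,dt\to0$$

for every continuous $h$ and every continuous $T$-periodic $q$ of mean one. Take $q\ge0$ supported in $T\mathbb Z+[0,\delta]$. Letting $\delta\to0$ and using the uniform continuity of $h\circ\xi$ proves (9). $\triangle$

The observer is a full-information estimator over models and trajectories, with $R_T$ added to its cost. At time $KT$, choose $(f_K,\xi_K)$ to minimize

$$J_K(g,\xi)=|g(0)|+\sup_{t\ge0}|\xi(t)|+\int_0^\infty|\dot\xi-A\xi-Bg(\xi)|^2dt+\sum_{k=0}^K|y_k-C\xi(kT)|^2+R_T(\xi)\tag{10}$$

over $g\in\mathcal F_\Omega$ and locally absolutely continuous $\xi:[0,\infty)\to\mathbb R^n$. The candidate $\xi$ extends into the future, but only past samples enter (10).

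Let $N$ be the least integer for which (5) holds. Choose

$$z_K\in\arg\min_z\sum_{k=0}^N|y_{K-k}-C\varphi^{f_K}_{-kT}z|,\qquad \hat x(t)=\varphi^{f_K}_{t-KT}z_K\quad\text{for }KT\le t<(K+1)T.\tag{11}$$

For $t<NT$ put $\hat x(t)=0$.

These choices are possible. The value $J_K(0,0)$ is finite. For locally uniform convergence, $J_K$ is lower semicontinuous, by Fatou's lemma and weak lower semicontinuity of the $L^2$ norm. Its sublevel sets are compact by the Arzelà–Ascoli theorem. The cost in (11) is coercive by (5).

The minimizers can also be chosen as Borel functions of $T$ and the samples. This follows from [13]: on Polish spaces, a jointly Borel cost admits a Borel minimizer if, for each parameter value, it is not identically infinite and has compact sublevel sets.

***Theorem 2.*** *For every motion $(f,x)$ there is a Lebesgue null set $\mathcal N$ with the following property. For every $T\in(0,\pi/\Omega)\setminus\mathcal N$ and every $v\in\ell^2$, the observer (10)–(11) satisfies:*

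*(a) $f_K\to f$ uniformly on $M$;*

*(b) $\hat x(t_a)-x(t_a)\to0$ along every sequence $t_a\to\infty$ with $\operatorname{dist}(x(t_a),M)\to0$;*

*(c) $\displaystyle\lim_{\tau\to\infty}\frac1\tau\int_0^\tau|\hat x(t)-x(t)|^2dt=0$.*

*In particular, if $M=\Lambda$, then $\hat x(t)-x(t)\to0$.*

**Proof:** Choose countably many limit measures $\mu_i$ of $x$ whose supports have dense union in $M$. Put

$$\mathcal N=\{T:R_T(x)=\infty\}\cup\bigcup_i\mathcal T(f,\mu_i).$$

This set is null by Lemma 3 and Theorem 1. Fix $T$ and $v$ as in the statement. The true motion has bounded cost, so

$$\sup_KJ_K(f_K,\xi_K)\le\sup_KJ_K(f,x)<\infty.$$

(a) Every subsequence of $(f_K,\xi_K)$ has a further subsequence converging locally uniformly to some $(f',x')$. It suffices to prove that $f'=f$ on $M$.

By lower semicontinuity, $(f',x')$ is a motion, $R_T(x')<\infty$, and $\sum_k|y_k-Cx'(kT)|^2<\infty$. Thus $Cx'(kT)-Cx(kT)\to0$. Applying (3) to both motions, we get for each fixed $j\in\mathbb Z$

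$$C\varphi^f_{jT}x(kT)-C\varphi^{f'}_{jT}x'(kT)\to0\qquad(k\to\infty).\tag{12}$$

Fix $i$. Rounding the averaging times to multiples of $T$, we may assume that the time averages of $\delta_{x(t)}$ over $[0,K_aT]$ converge to $\mu_i$. Along a subsequence, those of $\delta_{x'(t)}$ converge to a compactly supported $\varphi^{f'}$-invariant measure $\mu'$.

Both paths have finite penalty. By (9), the empirical measures of $x(kT)$ and $x'(kT)$, $k<K_a$, also converge to $\mu_i$ and $\mu'$. By (12), the two sample sequences in Theorem 1 then have the same finite-dimensional distributions. That theorem gives $f'=f$ on $\operatorname{supp}\mu_i$. As $i$ is arbitrary, $f'=f$ on $M$.

(b) Put $K_a=\lfloor t_a/T\rfloor$. From any subsequence, extract one along which

$$x(K_aT)\to z,\qquad t_a-K_aT\to\theta,\qquad f_{K_a}\to f'.$$

By (3), $x(t_a)\to\varphi^f_\theta z$. Hence $z\in M$, because $M$ is invariant. By (a), $\varphi^{f'}_tz=\varphi^f_tz$ for all $t$.

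It follows that the cost in (11), evaluated at $z$, tends to zero. So does the cost at the minimizer $z_{K_a}$. Inequality (5) for $f_{K_a}$ gives $z_{K_a}\to z$. Therefore $\hat x(t_a)\to\varphi^f_\theta z$, as required.

(c) The values $f_K(0)$ and $y_k$ are bounded. Comparing $z_K$ with $z=0$ in (11) and using (5) shows that $\hat x$ is bounded. By (b), for each $\varepsilon>0$ there is $\delta>0$ such that the error is at most $\varepsilon$ whenever $t\ge1/\delta$ and $\operatorname{dist}(x(t),M)\le\delta$. By (4), the remaining times have density zero. $\triangle$

***Remark 3: Pointwise Convergence.*** The equality $M=\Lambda$ holds whenever $\Lambda$ is a minimal set, such as an equilibrium, a periodic orbit or a quasi-periodic torus. For $w=0$ it also holds for almost every initial state with respect to any compactly supported invariant probability measure, by ergodic decomposition and Birkhoff's theorem. This includes chaotic motions.

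***Remark 4: Admissible Lipschitz Constant.*** In the notation of [1, Theorem 2], the LMIs imply $P>Q$ and $3\lambda_{\max}(P)+\lambda_{\max}(Q)<\lambda_{\min}(Q)/\gamma_d$. Hence $\gamma_d=T\gamma_c<1/4$. For the plants (1), Theorem 2 above covers almost every $T$ with $T\gamma_c<\sqrt{\pi^2-T^2}$. If $r=1$, it covers almost every $T$ with $T\gamma_c<\pi$.

## 5 Lower Bounds for Arbitrary Observers

Theorem 2 bounds the period, excludes a null set of periods, and in general gives only mean-square convergence. We show that none of these three restrictions can be dropped. The first is ordinary aliasing.

***Theorem 3.*** *Let $n\ge2$, and let $\mathcal I\subset(\pi/\Omega,\infty)$ have positive measure. For every observer there is a motion, with linear $f$ and $w=0$, for which conclusion (c) fails with $v=0$ on a set of periods $T\in\mathcal I$ of positive measure.*

**Proof:** Let $|\omega|\le\Omega$. If $r\ge2$, take $f(x)=-\omega^2x_{r-1}$ and the output $(\cos\omega t,0,\dots,0)$. If $r=1$, take the planar rotation with output $(\cos\omega t,\sin\omega t,0,\dots,0)$. In both cases $f\in\mathcal F_\Omega$.

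Fix $T\in\mathcal I$. For $\pi/T<\omega<\min(\Omega,2\pi/T)$, the frequencies $\omega$ and $\omega-2\pi/T$ give identical samples. Their trajectories have positive mean-square distance, so the observer fails on at least one of them. Thus, for each $T\in\mathcal I$, it fails on a set of frequencies of positive measure. Fubini's theorem completes the proof. $\triangle$

### 5.1 The Exact Residual Error at a Fixed Period

Let

$$\mathsf K_q=\frac4\pi\sum_{i\ge0}\frac{(-1)^{i(q+1)}}{(2i+1)^{q+1}}$$

denote the Favard constants. For instance, $\mathsf K_2=\pi^2/8$ and $\mathsf K_3=\pi^3/24$.

***Theorem 4.*** *Let $p=1$, $r\ge2$, $L>0$, $0<T<\pi/\Omega$, and $w=v=0$. Let $\mathcal C$ be the set of motions for which $t\mapsto f(x(t))$ is $L$-Lipschitz, and allow observers to know $L$. Then, for $1\le j\le r$,*

$$\min_{\text{observers}}\ \sup_{(f,x)\in\mathcal C}\ \limsup_{t\to\infty}|\hat x_j(t)-x_j(t)|=\mathsf K_{r+2-j}\,L\left(\frac T\pi\right)^{r+2-j}.\tag{13}$$

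*One observer attains all $r$ values. In particular, the optimal residual error in $x_r$ is $LT^2/8$, however small $\Omega$ is.*

**Proof:** Let $\mathcal E_\lambda$ be the Euler spline, that is, the $(r+1)$-fold periodic primitive of $L\operatorname{sgn}\sin\lambda t$ with mean zero. Its zeros are $\pi/\lambda$ apart, with the extrema midway between them, and

$$\|\mathcal E_\lambda^{(i)}\|_\infty=\mathsf K_{r+1-i}\,L\,\lambda^{-(r+1-i)}.$$

The right side of (13) is therefore $\|\mathcal E_{\pi/T}^{(j-1)}\|_\infty$.

*Lower bound.* Let $g$ be $1-\varepsilon$ times a translate of $\mathcal E_{\pi/T}$ that vanishes on $T\mathbb Z$. For a large integer $q$, put

$$\omega=\frac{\pi}{qT},\qquad a=\omega^{-5/2},\qquad y_\circ(t)=a\cos\omega t,\qquad y_\pm=y_\circ\pm g.$$

The signals $y_\pm$ have period $2qT$ and identical samples. Since $a\omega^{r+1}\to0$, both satisfy $|y_\pm^{(r+1)}|\le L$ for large $q$.

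It remains to realize them as outputs of plants. Put $\Gamma_\circ=(y_\circ,\dot y_\circ)$ and $\Gamma_\pm=(y_\pm,\dot y_\pm)$. Let $d$ be the distance from $t$ to $s$ modulo $2qT$. For $\omega\le1$,

$$|\Gamma_\circ(t)-\Gamma_\circ(s)|\ge a\omega|e^{i\omega t}-e^{i\omega s}|\ge\frac2\pi a\omega^2d.$$

The increments of $(g,\dot g)$ are $O(d)$ uniformly in $q$, while $a\omega^2\to\infty$. For large $q$, the increments of $\Gamma_\pm$ are thus at least half as long as those of $\Gamma_\circ$. Also, $y_\circ^{(r)}$ equals $\pm\omega^ry_\circ$ for even $r$ and $\pm\omega^{r-1}\dot y_\circ$ for odd $r$. Hence

$$|y_\pm^{(r)}(t)-y_\pm^{(r)}(s)|\le\Big(2\omega^2+\frac{\pi L}{a\omega^2}\Big)|\Gamma_\pm(t)-\Gamma_\pm(s)|.$$

The factor tends to zero. By Lipschitz extension, for large $q$ there are $f_\pm\in\mathcal F_\Omega$, depending only on $x_1,x_2$, that generate $y_\pm$. The $j$th states of these two motions differ by $2g^{(j-1)}$, and every observer gives the same estimate for both. Letting $\varepsilon\to0$ proves the lower bound.

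*Upper bound.* We use Kolmogorov's comparison theorem [14]. Suppose that $g^{(r)}$ is $L$-Lipschitz on $\mathbb R$ and $\|g\|_\infty\le\|\mathcal E_\lambda\|_\infty$. Then $\|g^{(i)}\|_\infty\le\|\mathcal E_\lambda^{(i)}\|_\infty$ for $i\le r$, and $g(s)=\mathcal E_\lambda(t)$ implies $|\dot g(s)|\le|\dot{\mathcal E}_\lambda(t)|$.

It has the following classical consequence:

$$g^{(r)}\text{ is $L$-Lipschitz and }g|_{T\mathbb Z}=0\quad\Longrightarrow\quad\|g^{(i)}\|_\infty\le\|\mathcal E^{(i)}_{\pi/T}\|_\infty\ \text{ for }i\le r.\tag{14}$$

Indeed, Rolle's theorem gives $|g^{(i)}|\le L(rT)^{r+1-i}$. If $g\ne0$, choose $\lambda$ with $\|\mathcal E_\lambda\|_\infty=\|g\|_\infty$. By comparison, a point where $|g|$ is nearly maximal lies at distance at least nearly $\pi/(2\lambda)$ from every zero. Every point is within $T/2$ of a zero, so $\lambda\ge\pi/T$, and (14) follows.

The bound (14) uses future samples. We make it causal by Lorenz's method of analogues [15]. Put $Y_k=(y_{k-N},\dots,y_k)$. For large $K$, let $k=k(K)\in\{N,\dots,K-1\}$ be the least minimizer of

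$$|Y_k-Y_K|+\frac1k+\frac1{K-k}.$$

The minimum tends to zero. To see this, note that the bounded set $\{Y_k:k\ge1/\varepsilon\}$ contains a finite $\varepsilon$-net, so the minimum is eventually at most $3\varepsilon$. Thus $k\to\infty$ and $K-k\to\infty$. By (5),

$$\sup_{0\le\theta<T}|x(KT+\theta)-x(kT+\theta)|\to0.$$

Consider all functions on $[0,KT]$ that interpolate $y_0,\dots,y_K$ and have an $L$-Lipschitz $r$th derivative. Their derivatives of order $j-1$ at $kT+\theta$ fill a compact interval containing $x_j(kT+\theta)$. Let $\hat x_j(KT+\theta)$ be its midpoint. On data for which this recipe is undefined, the estimate is zero.

Half the difference of two such interpolants vanishes at $0,T,\dots,KT$, has an $L$-Lipschitz $r$th derivative, and obeys the Rolle bounds above. Translate it by $kT$ and let $K\to\infty$. By the Arzelà–Ascoli theorem and (14), the half-length of the interval is asymptotically at most $\|\mathcal E^{(j-1)}_{\pi/T}\|_\infty$, uniformly in $\theta$. This proves (13). $\triangle$

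***Remark 5.*** The values in (13) are the classical errors of optimal *noncausal* recovery from equally spaced samples [14]. Theorem 4 shows that an unknown autonomous Lipschitz plant lets a causal observer reach these values, and that in the worst case it allows nothing better. This is consistent with Theorem 2, since the worst motions depend on $T$.

### 5.2 Rarely Visited States

Theorem 2 does not control the error during excursions away from $M$. No observer can do so in general.

***Theorem 5.*** *Let $r=1$, $p=8$ and $\Omega>0$, and let $\mathcal I\subset(0,\infty)$ have positive measure. No observer has the following property: for every motion and almost every $T\in\mathcal I$, one has $\hat x(t)-x(t)\to0$ for all $v\in\ell^2$.*

**Proof:** *The plants.* Let $\mathcal Q$ be the unit tangent bundle of a closed hyperbolic surface, smoothly embedded in $\mathbb R^6$. Its geodesic flow $a_t$ and stable horocycle flow $u_s$ preserve volume and satisfy

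$$a_tu_s=u_{se^{-t}}a_t.$$

The flow $u_s$ is minimal [16], so it has no periodic orbits. Extend the generators of these flows to smooth compactly supported fields $X_a,X_u$ on $\mathbb R^6$.

Let $b:\mathbb R\to\mathbb R$ be continuous, with $\|b\|=\sup_t|b(t)|/(1+|t|)<\infty$. Define $\sigma$ by $\ddot\sigma=(1+t^2)b$ and $\sigma(0)=\dot\sigma(0)=0$. Define a function $\eta$ of an angle $\alpha$ by

$$\eta(2\arctan t)=\dot\sigma(t)(1+t^2)^{-3},\qquad\eta(\pi)=0.$$

We have $\ddot\sigma=O(\|b\|(1+t^2)^{3/2})$, $\dot\sigma=O(\|b\|(1+t^2)^2)$ and $dt/d\alpha=(1+t^2)/2$. Hence $\eta$ is Lipschitz on the circle, with constant $O(\|b\|)$. On $S^1\times\mathbb R^6\subset\mathbb R^8$ consider the field

$$\dot\alpha=1+\cos\alpha,\qquad\dot z=3\sin\alpha\,X_a(z)+\eta(\alpha)X_u(z).$$

It vanishes at $\alpha=\pi$ and extends to a field $f_b$ on $\mathbb R^8$ with Lipschitz constant $O(1+\|b\|)$. For $z_0\in\mathcal Q$ it has the solution

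$$\alpha(t)=2\arctan t,\qquad z(t)=a_{3\log(1+t^2)}\,u_{\sigma(t)}z_0.\tag{15}$$

*The motions.* Given $z_1,z_2,\dots\in\mathcal Q$, build a path $x$ from consecutive passes. Pass $i$ follows (15), with $z_0=z_i$, for $|t|\le2^i$. During the next $2^i$ time units, the path moves linearly in $(\alpha,z)$ to the start of pass $i+1$, with $\alpha$ crossing $\pi$.

On this transfer both $\dot x$ and $f_b(x)$ are $O(2^{-i})$, so $w=\dot x-f_b(x)$ belongs to $L^2$. Let $s_i$ be the midpoint in time of pass $i$. It does not depend on $b$ or on the points $z_i$.

Now let $b$ be a two-sided Brownian motion, and let the $z_i$ be uniform on $\mathcal Q$, all independent. Choose $b_0$ with $\Pr(\|b\|\le b_0)>0$. The fields $f_b$ with $\|b\|\le b_0+1$ have a common Lipschitz bound. After a fixed rescaling of time, and hence of $\mathcal I$, we may assume that this bound is $\Omega$.

*The alias.* Given $T$, put $\zeta(t)=\delta\sin^3(2\pi t/T)$ with $\delta=T^2/(12\pi^2)$, so that $|\ddot\zeta|\le1$. Let $x'$ be the path built from

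$$b'=b+\frac{\ddot\zeta}{1+t^2},\qquad z_i'=u_{-\zeta(-s_i)}z_i.$$

Then $\|b'\|\le\|b\|+1$, and $\sigma$ is replaced by $\sigma+\zeta$. The function $b'-b$ vanishes at zero and has derivative in $L^2(\mathbb R)$. By the Cameron–Martin theorem and the invariance of volume, the primed and unprimed data have equivalent laws.

At local time $t$ in pass $i$, the point $z'$ is obtained from $z$ by flowing along $u$ for the time

$$\frac{\zeta(t)-\zeta(-s_i)}{(1+t^2)^3}.\tag{16}$$

This vanishes at the sampling instants, where $s_i+t\in T\mathbb Z$. On transfer $i$, the two paths differ by $O(2^{-6i})$. Therefore $v_k=x'(kT)-x(kT)$ defines a sequence in $\ell^2$. The path $x$ with noise $v$ produces the same samples as $x'$ without noise.

Every late pass contains a time $t\in[0,T]$ at which (16) has modulus between $\delta(1+T^2)^{-3}$ and $2\delta$. Since $\mathcal Q$ is compact and $u$ has no periodic orbits, $x'-x$ does not tend to zero.

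Suppose that an observer with the stated property exists. The sets of $(T,b,(z_i))$ on which it converges, with zero noise or with the noise $v$ above, are coanalytic and hence measurable. By Fubini's theorem there is a period $T\in\mathcal I$ at which it converges in both cases, almost surely on $\{\|b\|\le b_0+1\}$.

By equivalence of the laws, almost surely on $\{\|b\|\le b_0\}$ it converges both for $x$ with noise $v$ and for $x'$ without noise. The two estimates are identical, so $x'-x\to0$. This is a contradiction. $\triangle$

We end this section with a concrete plant class.

***Example:*** Consider $y^{(3)}=f(y,\dot y,\ddot y)$, where all that is known about $f$ is that its three partial Lipschitz constants are at most $(c_1,c_2,c_3)=(1,1,0.6)$. This class contains the chaotic oscillator $y^{(3)}=-0.6\ddot y-\dot y+|y|-1$ of [17].

For $\Omega=1.61$ we have $1+\Omega+0.6\Omega^2\le\Omega^3$. The Cauchy–Schwarz inequality then gives (2) with $\gamma_j^2=c_j\Omega^{4-j}$. On every bounded trajectory, Theorem 2 recovers $y,\dot y,\ddot y$ in mean square, between samples as well, for almost every $T<1.95$.

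For comparison, the LMI optimization of [1], with the nonlinearity $|y|-1$ known and $\gamma_c=1$, requires $T<0.25$. At any prescribed $T<1.95$, the optimal worst-case residual errors over the class $\mathcal C$ of Theorem 4 are $5LT^4/384$, $LT^3/24$ and $LT^2/8$.

## 6 Conclusion

For autonomous Lipschitz plants in chain-of-integrators form, practical convergence on bounded trajectories can be improved to a vanishing mean-square error without knowledge of the nonlinearity. This holds for almost every period below $\pi/\Omega$, under finite-energy disturbances. The Nyquist limit, the exceptional periods and the averaging in time are each unavoidable in general. For noise-free single-output plants of order at least two, the worst-case cost of an exceptional period is given exactly by (13).

The observer of Theorem 2 solves an infinite-dimensional nonconvex problem, and we prove neither a convergence rate nor an $H_\infty$ gain for it. Efficient designs and plants with inputs are not treated here.

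## References

[1] M. Abbaszadeh and H. J. Marquez, "Nonlinear robust filtering of sampled-data dynamical systems," arXiv:1812.09701, 2018.

[2] M. Arcak and D. Nešić, "A framework for nonlinear sampled-data observer design via approximate discrete-time models and emulation," *Automatica*, vol. 40, 2004.

[3] I. Karafyllis and C. Kravaris, "From continuous-time design to sampled-data design of nonlinear observers," arXiv:0801.4824, 2008.

[4] M. Bin and L. Marconi, "Model identification and adaptive state observation for a class of nonlinear systems," arXiv:2010.05251, 2020.

[5] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

[6] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993, 2024.

[7] Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, and Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021, 2022.

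[8] Z. Zeng, J. Liu, and Y. Yuan, "A generalized Nyquist-Shannon sampling theorem using the Koopman operator," arXiv:2303.01927, 2023.

[9] J. A. Yorke, "Periods of periodic solutions and the Lipschitz constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

[10] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

[11] N. Weaver, "Lipschitz algebras and derivations II: Exterior differentiation," *J. Funct. Anal.*, vol. 178, 2000.

[12] C. Pugh and M. Shub, "Ergodic elements of ergodic actions," *Compositio Math.*, vol. 23, 1971.

[13] L. D. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, vol. 1, 1973.

[14] N. Korneichuk, *Exact Constants in Approximation Theory*. Cambridge University Press, 1991.

[15] E. N. Lorenz, "Atmospheric predictability as revealed by naturally occurring analogues," *J. Atmos. Sci.*, vol. 26, 1969.

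[16] G. A. Hedlund, "Fuchsian groups and transitive horocycles," *Duke Math. J.*, vol. 2, 1936.

[17] S. J. Linz and J. C. Sprott, "Elementary chaotic flow," *Phys. Lett. A*, vol. 259, 1999.
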